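# Polynomial-Time Active Learning of the Response of an Unknown Bounded-Treewidth Bayesian Network to Independent Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In *active learning*, we set the controllable variables of a Bayesian network and observe the outcome. When the network has hidden variables, efficient algorithms generally need to be given its structure or variable order, or else assume that its tables are nondegenerate. We show that neither is needed to learn the network's response to independent inputs. For fixed treewidth and domain size, our algorithm runs in polynomial time and predicts the outcome distribution with small average error under any given product distribution on the controllable variables. The graph, the hidden variables and the tables are unknown and otherwise arbitrary. The output is a predictor, not the network itself. In particular, constant-width read-once oblivious branching programs in an unknown variable order are learnable in polynomial time from membership queries under the uniform distribution. The main step is an algorithm that finds a balanced, approximately low-rank cut of any bounded function that has a hidden balanced cut of constant rank.

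## 1 Introduction

Many systems are easier to experiment on than to look inside. We can set the inputs of a circuit or the conditions of an assay and record the result, while the mechanism in between remains unobserved. Tong and Koller [15] formalized such experimentation for Bayesian networks. Their learner chooses values for the *controllable* variables, by selection or by intervention, and receives a random instance. They assume that the graph is known and that every variable is observed, and they show empirically that well-chosen queries save data.

With hidden variables, queries can also save computation. Very simple networks encode parity with noise, so efficient learning from random instances relies on conditions such as nonsingular tables [12]. Queries remove the need for these conditions when the order of the variables is given. This holds for automata and ordered decision diagrams [1, 3, 8], using membership and equivalence queries. Following [10], Liu and Moitra [11] proved it for hidden Markov models, using conditional samples. These results allow dependent variables and are polynomial in the number of states, but they all rely on the order.

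Much less is known when the structure is missing. There are polynomial-time algorithms for fully observed models of bounded treewidth [13], and for classes of read-once formulas [2, 6, 14], whose wires each carry a single bit or number. For algebraic branching programs, finding an order is NP-hard when the width is part of the input, and efficient algorithms are known for generic instances [4]. The tree of a tensor network can be learned from copies of a quantum state under a gap assumption [7].

In this paper we consider an arbitrary network of bounded treewidth and domain size, about which nothing else is known. We show that its response to the controllable variables can be learned in polynomial time, provided that error is measured under a product distribution. The exponent depends on the treewidth and the domain size. To our knowledge, the result is new even for deterministic constant-width branching programs of unknown order under the uniform distribution.

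The difficulty is to find one of the few good ways of cutting the variables in half. A natural plan is to guess a few variables on each side that reveal everything passing across the cut, and to test the other variables against them. However, the guessed variables may have an effect only in rare contexts, and the tests say nothing about typical inputs. We prove that if the tests pass, then a typical input differs from an informative context in only logarithmically many harmful places. We can cross that distance by interpolation, at polynomial cost.

## 2 Bayesian Networks and Low-Rank Cuts

Let $\mathcal X=\{X_1,\dots,X_n\}$ be the controllable variables, each with at most $q$ values, and let $\Omega$ be their joint domain. Let $\mathbf Y$ be a disjoint set of *outcome* variables. All other variables of the network are hidden, and there may be any number of them. The *treewidth* of the network is that of its moral graph.

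A *cut* is a partition $(S,T)$ of the arguments of a function. It is *$\beta$-balanced* if each side holds at most a fraction $\beta$ of them. A function $f$ has *rank at most $r$* across the cut if
$$f(x)=\sum_{h=1}^r a_h(x_S)\,b_h(x_T)$$
for some real functions $a_h,b_h$. A *restriction* of $f$ is obtained by fixing any number of its arguments. We call $f$ *$r$-splittable* if every restriction with at least two arguments has rank at most $r$ across some $2/3$-balanced cut.

**Lemma 2.1** *In a network of treewidth at most $w$ whose variables have at most $q$ values, the function $x\mapsto P(\mathbf y\mid do(x))$ is $q^{w+1}$-splittable. If the $X_i$ are mutually independent and all their values have positive probability, so is $x\mapsto P(\mathbf y\mid x)$.*

**Proof.** Both $P(\mathbf y\mid do(x))$ and $P(x,\mathbf y)$ are sums, over the hidden variables, of products of table entries. Take a tree decomposition and assign each table to a bag containing its variables. Attach a leaf bag $\{X_i\}$ for each $i$, and duplicate bags until all degrees are at most three.

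An edge of the tree cuts the leaves into $(S,T)$, and its two sides share at most $w+1$ variables. Once these are fixed, the sum factors into a function of $x_S$ and a function of $x_T$. A shared controllable variable contributes an indicator on the side of its leaf. Hence the rank is at most $q^{w+1}$. Neither restriction nor division by $\prod_iP(x_i)$ increases it. Finally, any set of at least two leaves in such a tree is split in a $2/3$-balanced way by some edge. ∎

## 3 Active Learning

A *query* names an instance $x\in\Omega$ and returns an independent random bit with mean $f(x)$. In a network, the bit indicates whether $\mathbf Y=\mathbf y$. The learner can also sample from a product distribution $\mu$ on $\Omega$, under which its error is measured. Throughout, $r$ is fixed and known, constants in $O(\cdot)$ may depend on $r$, and logarithms have base two.

**Theorem 3.1** *Fix $r$. Let $f:\Omega\to[0,1]$ be $r$-splittable and let $\mu$ be a product distribution. There is an algorithm that, using $(nq/\epsilon\delta)^{O(1)}$ queries, samples and time, outputs a polynomial-time computable $h$ such that $E_\mu|h-f|\le\epsilon$ with probability at least $1-\delta$.*

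To obtain this algorithm, we must be able to find a useful cut, and to combine models of its two sides. Call a cut *$\tau$-good* for a function $F$ if some $G$ of rank at most $r$ across it satisfies $\mu(|F-G|>\tau)\le\tau$. Section 4 proves the following result, which assumes nothing about $F$ within the two sides.

**Theorem 3.2** *Fix $r$, and let $n\ge2$ and $0<\tau<1/2$. There are a tolerance $\eta_0=(\tau/n)^{O(1)}\le\tau$ and an algorithm with the following guarantee. Suppose that $F:\Omega\to[1/2,1]$ is everywhere within $\eta_0$ of a function of rank at most $r$ across an unknown $2/3$-balanced cut. The algorithm takes $(n/\tau)^{O(1)}$ steps, each of which may evaluate $F$ or sample the product distribution $\mu$. With probability at least $1-\tau$, it outputs a list containing a $5/6$-balanced, $\tau$-good cut.*

We combine the two sides using the maximal-volume principle of Goreinov and Tyrtyshnikov [9]. It loses only a constant factor in accuracy at each of logarithmically many levels.

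**Proof of Theorem 3.1.** Replacing $f$ by $(1+f)/2$, $r$ by $r+1$ and $\epsilon$ by $\epsilon/2$, we may assume that $f$ and all query answers lie in $[1/2,1]$. Set
$$D=\lceil\log_{6/5}n\rceil,\quad \gamma=\frac{\epsilon}{4(2r)^{D+1}},\quad N=\Big\lceil\frac{16(r+1)}{\gamma}\Big\rceil,\quad \sigma_d=\frac{\epsilon}{4(r+1)^{2(d+1)}}.$$
Let $\tau$ be a small constant multiple of $\min(\sigma_D^{r+1},N^{-2},\gamma\delta)$, and take $\eta_0$ from Theorem 3.2.

When the value at $x$ is first needed, we average $O(\eta_0^{-2}\log(|\Omega|/\delta))$ queries and store the result $F(x)$. We may imagine all these estimates to have been made in advance. By Hoeffding's inequality, $|F-f|\le\eta_0$ everywhere with probability at least $1-\delta/3$. From now on $F$ is a fixed function that we evaluate exactly, and Theorem 3.2 applies to each of its restrictions with at least two arguments.

Consider a restriction $g$ at depth $d$ of the recursion, and put $\sigma=\sigma_d$. If $g$ has one argument, we tabulate it. Otherwise we list cuts by Theorem 3.2. For each $5/6$-balanced cut $(S,T)$ in the list, we draw $N$ instances of $S$ and, independently, $N$ instances of $T$. These index an $N\times N$ matrix of values of $g$.

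Among its square submatrices of order $k\le r+1$, choose $H$ to maximize $|\det H|\,\sigma^{-k}$. Ties are broken lexicographically, and the empty submatrix has score one. We discard $H$ if $k=r+1$. Comparing $H$ with its minors shows that all entries of $H^{-1}$ have magnitude at most $1/\sigma$.

Let $u(x_S)$ be the row vector of values of $g$ on the columns of $H$, and let $v(x_T)$ be the column vector of values on its rows. We say that $H$ *serves* $x$ if
$$\|uH^{-1}\|_\infty\le1,\qquad \|H^{-1}v\|_\infty\le1,\qquad |g(x)-uH^{-1}v|\le\sigma, \tag{1}$$
where $\|\cdot\|_\infty$ is the largest magnitude of an entry.

Suppose that the cut is $\tau$-good. With probability at least $1-N^2\tau\ge3/4$, the sampled matrix is entrywise within $\tau$ of a matrix of rank at most $r$. Its minors of order $r+1$ are then $O(\tau)<\sigma^{r+1}$, so $H$ is not discarded.

Now draw a fresh $x$, and insert $x_S$ and $x_T$ at uniformly random positions in the two lists. The enlarged lists are independent of these positions. Their maximizer therefore uses the new row or column with probability at most $2(r+1)/(N+1)\le\gamma/8$, and otherwise it is $H$. In the latter case an undiscarded $H$ satisfies (1). The first two bounds follow from Cramer's rule, by exchanging a row or a column. The third follows from the Schur complement formula, by adding both.

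By Markov's inequality, with probability at least $1/2$ we obtain an undiscarded $H$ that serves all but mass $\gamma/2$. We repeat the construction logarithmically many times and test (1) on fresh samples. This selects a cut and an $H$ serving all but mass $\gamma$, with failure probability $O(\tau)$.

The entries of $u$ and $v$ are at most $2r$ restrictions of $F$. We learn them recursively and return $\hat uH^{-1}\hat v$. If $x$ is served and these estimates are within $\sigma$ at $x$, then the error at $x$ is at most
$$\sigma+2r\sigma+r^2\sigma^2/\sigma=(r+1)^2\sigma .$$
This is the accuracy required one level higher.

There are at most $(2r)^{D+1}=n^{O(1)}$ calls, and all succeed with probability at least $1-\delta/3$. Outside a set of mass $\epsilon/4$, every call serves its part of $x$, and the output is within $\epsilon/4$ of $F(x)$. Clipping the output to $[0,1]$ completes the proof. ∎

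## 4 Active Learning Algorithm

We now prove Theorem 3.2. Write $(S^*,T^*)$ for the hidden cut.

It helps to begin with rank one. If two variables lie on opposite sides, then every $2\times2$ table obtained by varying them has determinant close to zero. A large determinant therefore lets us merge the two variables. For higher rank, we maintain an invertible $\rho\times\rho$ table and border it with one more row and column. A large determinant then gives either a constraint on the cut or an invertible table of order $\rho+1$. The second outcome can occur fewer than $r$ times, so we can afford to guess when it does.

Growing an invertible table is familiar from automata learning [1, 3]. Describing low-rank cuts by a few witnesses and a directed graph of constraints has a counterpart for cut-rank in graphs [5]. Our main task is to make such tests conclusive when the table is usually singular.

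**Frames.** Add two dummy variables with one value each, a *left dummy* in $S^*$ and a *right dummy* in $T^*$. An *arrangement* is an ordered partition of the variables into blocks $B_1,\dots,B_m$, with $m\ge2$, the left dummy in $B_1$ and the right dummy in $B_m$. The other blocks are *middle* blocks. The arrangement is *pure* if every block lies within $S^*$ or within $T^*$.

A *$\rho$-frame* $\phi=(\phi_1,\dots,\phi_m)$ gives a distribution over the values of each middle block, and a list of $\rho$ distributions for each of $B_1$ and $B_m$. Its matrix $M(\phi)$ has as entry $(i,j)$ the expectation of $F$ under
$$\phi_{1,i}\times\phi_2\times\dots\times\phi_{m-1}\times\phi_{m,j}.$$
The *determinant* of the frame is $\det M(\phi)$. Its *size* is the product, over blocks, of the largest support used in that block. The size bounds the number of evaluations needed for an entry.

We use the following facts.

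- The matrix $M$ is affine in each $\phi_b$, where lists are mixed entry by entry. In operator norm, $\|M\|\le\rho$ and $\|M^{-1}\|\le\rho^{\rho-1}/|\det M|$.
- An instance $x$ is a frame, consisting of point masses that are repeated in the two lists. Every entry of $M(x)$ equals $F(x)$.
- We may reorder middle blocks, or merge them with one another or into an end block by taking product distributions. This preserves the matrix and does not increase the size.
- In a pure arrangement, $M(\phi)$ is entrywise within $\eta_0$ of a matrix of rank at most $r$. Hence every $(r+1)$-frame has determinant $O(\eta_0)$.

Write $\theta[I\leftarrow\chi]$ for the frame $\theta$ with its coordinates in $I$ replaced by those of $\chi$. For $b<c$, abbreviate the replacements at $\{b\}$, $\{c\}$ and $\{b,c\}$ by $\theta^b$, $\theta^c$ and $\theta^{bc}$.

Given $i,j\le\rho$, we form a *bordered* $(\rho+1)$-frame as follows. Merge $B_b$ into $B_1$, unless $b=1$, and merge $B_c$ into $B_m$, unless $c=m$. Keep the rows and columns of $\theta$, and add row $i$ of $\theta^b$ and column $j$ of $\theta^c$. When $M(\theta)$ is invertible, the bordered frame has determinant
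$$\det M(\theta)\cdot\big(M(\theta^{bc})-M(\theta^b)M(\theta)^{-1}M(\theta^c)\big)_{ij}. \tag{2}$$

**Probes.** Fix $\rho\le r$ and an integer *level* $L\ge L_1=\lceil\log(n/\tau)\rceil+c_0$. Put $K=c_1L$ and $\eta=2^{-c_2K}$. Here $c_0,c_1,c_2$ are sufficiently large integers depending only on $r$. The constant $c_1$ is fixed in Lemma 4.3, and $c_2$ in Lemma 4.1.

A frame $\phi$ is *active* if $|\det M(\phi)|\ge2^{-L}$. For an active $\phi$ and a *target* frame $\chi$, define
$$A_b(\chi)=M(\phi[b\leftarrow\chi])\,M(\phi)^{-1},\qquad \ell_b(\chi)=\log|\det A_b(\chi)|,\qquad W=\{b:\ell_b(\chi)<-1\}.$$
We allow $\ell_b=-\infty$. Given $\phi$, both $A_b$ and $\ell_b$ depend only on $\chi_b$. The target is *tame* if $|W|\le K$ and $\sum_{b\in I\setminus W}\ell_b\ge-K$ for every interval $I$ of indices.

Moving a block of $W$ to its target may make the matrix singular, so we move it only part of the way. Let $p(t)$ be the determinant after replacing $\phi_b$ by $(1-t)\phi_b+t\chi_b$, divided by $\det M(\phi)$. This polynomial has degree at most $\rho$, and $p(0)=1$. Its finite difference of order $\rho+1$ vanishes. We can therefore choose
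$$t_b\in\Big\{\tfrac1{\rho+1},\tfrac2{\rho+1},\dots,1\Big\}\quad\text{with}\quad |p(t_b)|\ge2^{-(\rho+1)}.$$

For $U\subseteq W$, let $\chi^U$ equal $(1-t_b)\phi_b+t_b\chi_b$ at each $b\in U$, equal $\phi$ on $W\setminus U$, and equal $\chi$ elsewhere. The *probes at $(b,c)$* are the bordered frames formed from
$$\theta=\phi\big[\{b+1,\dots,c-1\}\leftarrow\chi^U\big],$$
with replacements taken from $\chi^U$, over all $U$, $i$ and $j$.

**Lemma 4.1** *Suppose that $\phi$ is active, $\chi$ is tame, and all probes have determinant at most $\eta$ in magnitude. Then:*

*(a) $\|M(\chi)-A_1(\chi)\cdots A_m(\chi)M(\phi)\|\le2^{-K}$;*

*(b) $\sum_{b\notin W}\ell_b(\chi)\le2L$;*

*(c) if $\chi$ is active, then $\sum_b\ell_b(\chi)\ge-2L$.*

**Proof.** Fix $U$. For an interval $I$, let $M_I=M(\phi[I\leftarrow\chi^U])$, and let $A_I$ be the product of the $A_b(\chi^U)$ over $I$, in increasing order. Tameness and the choice of $t_b$ give
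$$|\det(A_IM_\emptyset)|\ge2^{-L-(\rho+2)K}.$$
The determinant is Lipschitz on bounded matrices. Hence there is $\kappa=2^{O(K)}$, with $\kappa\ge\max(m,\rho)$, such that $\|M_I-A_IM_\emptyset\|\le1/\kappa$ implies
$$|\det M_I|\ge\rho/\kappa,\qquad\|M_I^{-1}\|\le\kappa,\qquad\|A_I\|\le\kappa. \tag{3}$$

Take $c_2$ large enough that $\eta\le\kappa^{-7}$. We show by induction on $|I|$ that
$$\|M_I-A_IM_\emptyset\|\le\kappa^6\eta. \tag{4}$$
The difference is zero when $|I|\le1$. In the inductive step, (3) holds for all shorter intervals. For $b<c$ in $I$, Eq. (2) gives
$$\|M_{[b,c]}-M_{[b,c)}M_{(b,c)}^{-1}M_{(b,c]}\|\le\kappa\eta .$$
Multiplying on the right by $M_{(b,c]}^{-1}$, we get
$$\|M_{[b,c]}M_{(b,c]}^{-1}-M_{[b,c-1]}M_{(b,c-1]}^{-1}\|\le\kappa^2\eta .$$
These differences telescope in $c$, down to $M_{\{b\}}M_\emptyset^{-1}=A_{\{b\}}$. Thus $\|M_{[b,c]}-A_{\{b\}}M_{(b,c]}\|\le\kappa^4\eta$. For $I=[a,c]$, the identity
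$$M_I-A_IM_\emptyset=\sum_{b\in I}A_{[a,b)}\big(M_{[b,c]}-A_{\{b\}}M_{(b,c]}\big)$$
now proves (4).

The difference in (a) is affine in each coordinate of the target. For $b\in W$, the coordinate $\chi_b$ is an affine combination of $(1-t_b)\phi_b+t_b\chi_b$ and $\phi_b$. The magnitudes of its two coefficients sum to at most $2\rho+1$. Expanding over $U\subseteq W$ bounds the difference by $(2\rho+1)^K\kappa^6\eta$. This is at most $2^{-K}$ for large $c_2$, which proves (a).

Taking determinants in (a), we find that $|\det M(\phi)|\,2^{\sum_b\ell_b}$ is within $O(2^{-K})\le2^{-L-1}$ of $|\det M(\chi)|$. Every $\rho$-frame has determinant at most $\rho^\rho\le2^{L-1}$ in magnitude, so (c) follows. The same comparison for $\chi^\emptyset$, using (4), gives (b). ∎

**Finders.** A single active frame might describe only a negligible part of $\Omega$. We instead maintain a procedure that finds active frames near random instances. A *finder of level $L$* is a randomized map $\mathcal F$ from instances $z$ to $\rho$-frames with three properties:

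1. It takes at most $2^L$ steps, and its output has size at most $2^L$.
2. Its output agrees with $z$ on all but at most $L$ middle blocks.
3. For $z\sim\mu$, its output is active with probability at least $2^{-L}$.

These properties survive the merging and reordering of blocks. Since $F\ge1/2$, the identity map is a finder of level $L_1$ for $\rho=1$.

We use a finder to run *trials*. A trial of type $k\in\{1,\dots,m\}$ forms a set $J$ by including each of $1,\dots,k$ independently with probability $1/2$. A trial of type $*$ takes $J=\{1,\dots,m\}$.

The trial draws independent $z,x\sim\mu$ and sets $z'=z[J\leftarrow x]$. It computes $\phi=\mathcal F(z)$ and $\phi'=\mathcal F(z')$ with independent coins, and stops if $\phi$ is inactive. Otherwise it considers three targets:

- the frame $\psi=\phi[J\leftarrow x]$;
- the frame $\phi'$;
- the frame $\phi''$ that equals $\phi'$ on the first $K$ blocks with $\ell_b(\phi')>1$, or on all such blocks if there are fewer, and equals $\phi$ elsewhere.

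For each target with $|W|\le K$, the trial computes all probes. It *alarms at $(b,c)$* if some probe at $(b,c)$ has determinant greater than $\eta$ in magnitude. Each probe has size at most $2^{K+2L}$, so a trial takes $2^{O(L)}$ steps.

**Lemma 4.2** *Suppose that trials of a given type alarm at $(b,c)$ with probability at least $2^{-3K-2}$. After merging $B_b$ into $B_1$ and $B_c$ into $B_m$, we can construct a finder of $(\rho+1)$-frames of level $c_3L$, where $c_3$ depends only on $r$.*

**Proof.** On input $v$, draw $J$ and choose one of the three targets uniformly. Put $J'=J\cap\{b+1,\dots,c-1\}$ for the first two targets, and $J'=\emptyset$ for the third. Draw a fresh $v'\sim\mu$, and run the trial with
$$z=v[J'\leftarrow v'],\qquad x=v'[J'\leftarrow v].$$
Return an alarming probe at $(b,c)$ for the chosen target if there is one, and return $v$ otherwise.

If $v\sim\mu$, then $z$ and $x$ are independent samples of $\mu$, and are independent of $J$ and of the choice of target. We therefore return a determinant of magnitude greater than $\eta$ with probability at least $2^{-3K-4}$.

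The probe can differ from $v$ on a middle block only where $\phi$ differs from $z$, where $\phi'$ differs from $z'$, or on at most $K$ further blocks. These further blocks are $W$ for the first two targets, and the changed blocks for the third. The total is at most $2L+K$. The size and running time are $2^{O(L)}$. ∎

The next lemma treats the case in which alarms are rare. It uses no rank assumption on $F$.

**Lemma 4.3** *Suppose that trials of each type alarm with probability at most $2^{-2K}$. Then every cut between consecutive blocks is $\tau$-good.*

**Proof.** We first choose a suitable frame, and then show that almost every instance is a tame target for it.

*Choosing the frame.* Let $\pi(z)$ be the probability that $\mathcal F(z)$ is active. For a trial of type $k\le m$, define $(R_kg)(z)=E[g(z')\mid z]$. Since $\mu$ is a product distribution, $R_k$ is an average of conditional expectation operators. Consequently $E[gR_kg]\ge(Eg)^2$ for every $g$. Taking $g=\pi\cdot\mathbf 1[R_k\pi\le2^{-3L}]$ gives
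$$(Eg)^2\le E[gR_k\pi]\le2^{-3L}Eg .$$
So the probability that $\phi$ is active while $R_k\pi(z)\le2^{-3L}$ is at most $2^{-3L}$.

By Markov's inequality, for each type, the probability of an alarm given $(z,\phi)$ exceeds $2^{-K}$ with probability at most $2^{-K}$. We have $m2^{-3L}+(m+1)2^{-K}<2^{-L}$. Hence we can fix $(z,\phi)$, with $\phi$ active, so that conditionally on this pair:

- in every type $k\le m$, the frame $\phi'$ is active with probability at least $2^{-3L}$;
- in every type, an alarm has probability at most $2^{-K}$.

All probabilities below are conditional on this pair.

*The inductive claim.* Let $\bar\ell_b$ denote $\ell_b$ clipped to $[-1,1]$. The variables $\bar\ell_b(x)$ are independent. Put $V_b=\xi_b\bar\ell_b(x)$, where the $\xi_b$ are the fair bits used to form $J$, and set
$$u_k=\sum_{b\le k}EV_b,\qquad s_k=\sum_{b\le k}EV_b^2 .$$
We claim that $|u_k|,s_k\le\alpha L$ for all $k$, where $\alpha$ is an absolute constant that does not depend on $c_1$.

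The claim is trivial for $k=0$. Assume it for indices below $k$. Then $|u_j|,s_j\le\alpha L+1$ for every $j\le k$. Consider a trial of type $k$, and let $V=\sum_{b\le k}V_b=\sum_b\bar\ell_b(\psi)$. Since $|V_b|\le1$, we have, with absolute constants,
$$\log E2^{tV_b}\le tEV_b+O(EV_b^2)\quad(|t|\le4),\qquad \log E2^{V_b^2}=O(EV_b^2). \tag{5}$$

Let $\mathcal E$ be the event that there is no alarm, that $\sum_{b\le k}V_b^2\le K/2$, and that $\sum_{b\in I}V_b\ge-K/2$ for all intervals $I\subseteq[1,k]$. By (5) and Markov's inequality,
$$P(\text{not }\mathcal E)\le2^{-K}+(m^2+1)\,2^{O(\alpha L)-K/2}\le2^{-K/3}, \tag{6}$$
provided that $c_1$ is large compared with $\alpha$.

*Consequences of $\mathcal E$.* On $\mathcal E$, the target $\psi$ is tame. The frames $\phi'$ and $\psi$ differ in at most $2L+2\le3L$ blocks. Thus $\phi'$ has $|W|\le K/2+3L$, and its clipped interval sums are at least $-K/2-6L$. So $\phi'$ is tame too. The target $\phi''$ is always tame. Lemma 4.1 therefore applies to all three.

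Part (b) for $\psi$ gives $V\le2L$. Part (b) for $\phi''$ shows that the selected values $\ell_b(\phi')>1$ sum to at most $2L$. Since $2L<K$, all such values were selected. If $\phi'$ is active, part (c) now yields
$$-2L\le\sum_b\ell_b(\phi')\le2L+\sum_b\bar\ell_b(\phi')\le2L+V+6L .$$
We conclude that
$$P(V>2L)\le2^{-K/3},\qquad P(V\ge-10L)\ge2^{-3L}-2^{-K/3}\ge2^{-4L}. \tag{7}$$

*Closing the induction.* By (7), $E2^V\ge2^{-14L}$. By Cauchy–Schwarz and (5),
$$E4^V\le2^{4L}+(E16^V)^{1/2}\,2^{-K/6}\le2^{4L}+2^{O(\alpha L)-K/6}\le2^{5L}$$
for large $c_1$. Independence then gives
$$\sum_{b\le k}\log\Big(1+\frac{\operatorname{Var}(2^{V_b})}{(E2^{V_b})^2}\Big)=\log\frac{E4^V}{(E2^V)^2}\le33L .$$
Each $V_b$ vanishes with probability at least $1/2$, so
$$\operatorname{Var}(2^{V_b})\ge\tfrac12E(2^{V_b}-1)^2\ge\tfrac18EV_b^2 .$$
Also $E2^{V_b}\le2$. Each summand is therefore at least $EV_b^2/32$, and $s_k\le1056L$.

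Jensen's inequality gives $u_k\le5L/2$, and (5) gives $u_k\ge-14L-O(s_k)$. None of these three bounds involves $\alpha$ or $c_1$. We choose $\alpha$ to cover them, and then choose $c_1$. This proves the claim.

*Reaching a typical instance.* In a trial of type $*$ we have $\psi=x$. The first two moments of $\bar\ell_b(x)$ are twice those of $V_b$. The argument for (6) shows that, with probability at least $1-2^{-K/3}\ge1-\tau$, the target $x$ is tame and there is no alarm. By Lemma 4.1(a), $F(x)$ is then within $2^{-K}\le\tau$ of
$$G(x)=\big(A_1(x)\cdots A_m(x)M(\phi)\big)_{11}.$$
Each $A_b(x)$ is a $\rho\times\rho$ matrix that depends only on the values in $B_b$. Hence $G$ has rank at most $\rho\le r$ across every cut between consecutive blocks. ∎

**The search.** We maintain a directed graph of *implications* between variables. An implication $X\Rightarrow X'$ is *true* unless $X\in S^*$ and $X'\in T^*$. Initially, every variable implies the left dummy, and the right dummy implies every variable.

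The blocks are the strongly connected components, ordered so that implications between blocks point to earlier blocks. If all implications are true, this is a pure arrangement. We abandon any branch of the search in which the two dummies fall into one block.

We start with $\rho=1$ and the identity finder, and use level $L_\rho=c_3^{\rho-1}L_1$. At each step we estimate, to within $2^{-3K-2}$, the probability of an alarm for each type and each pair. If all estimates are at most $2^{-3K-1}$, we output the cuts between consecutive blocks and end the branch. Otherwise we choose a type and a pair $b<c$ with a larger estimate, and explore two continuations:

1. Add an implication from a variable of $B_b$ to a variable of $B_c$, and keep the finder.
2. If $\rho<r$, add implications from the left dummy to $B_b$ and from $B_c$ to the right dummy. Increase $\rho$ by one, and use the finder of Lemma 4.2.

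In both cases we recompute the blocks, which can only become coarser.

**Proof of Theorem 3.2.** The first continuation always adds a new implication, because $b<c$. It occurs at most $(n+2)^2$ times on a branch. The second occurs at most $r-1$ times. The search tree therefore has $n^{O(r)}$ nodes. Each takes $2^{O(L_r)}=(n/\tau)^{O(1)}$ steps, which allows enough trials for all estimates to be accurate with probability at least $1-\tau$. For rational values of $F$, all arithmetic is exact and has polynomial bit length.

Suppose that the current implications are true and that a pair $(b,c)$ is chosen. The first continuation keeps them true unless $B_b\subseteq S^*$ and $B_c\subseteq T^*$. In that case the second continuation keeps them true.

This case cannot arise at $\rho=r$. An alarming probe would be an $(r+1)$-frame on a pure arrangement, with determinant greater than $\eta$ in magnitude. We exclude this by taking $\eta_0$ to be a small constant multiple of the value of $\eta$ at level $L_r$.

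Some branch therefore ends with a pure arrangement and all estimates small. There, each type alarms with probability at most $m^22^{-3K}\le2^{-2K}$. By Lemma 4.3, all the cuts that it outputs are $\tau$-good. Purity implies that no block has more than $2n/3$ of the original variables. The first prefix of blocks with at least $n/6$ of them thus gives a $5/6$-balanced cut. ∎

## 5 Results for Networks and Branching Programs

We can now state the guarantee for the two kinds of query considered in [15].

**Theorem 5.1** *Fix $w$ and $q$. Consider an unknown Bayesian network of treewidth at most $w$, whose variables have at most $q$ values. In each setting below, an active learner runs in time polynomial in $n$, $|Dom[\mathbf Y]|$, $1/\epsilon$ and $1/\delta$, and succeeds with probability at least $1-\delta$.*

*(a) Given interventions on $\mathcal X$ and samples from a product distribution $\mu$, it learns $P(\mathbf Y\mid do(x))$ to total variation error $\epsilon$, averaged over $x\sim\mu$.*

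*(b) Suppose that the $X_i$ are mutually independent and all their values have positive probability. Given selective queries, including the empty query, it learns $P(\mathbf Y\mid x)$ to total variation error $\epsilon$, averaged over $x\sim P$.*

**Proof.** By Lemma 2.1, we may apply Theorem 3.1 to each outcome $\mathbf y$, after dividing $\epsilon$ and $\delta$ by $|Dom[\mathbf Y]|$. In (b), the empty query supplies the samples of $\mu$. We then normalize the nonnegative predictions at each $x$, using any distribution if they all vanish. This at most doubles their $\ell_1$ error, and total variation is half the $\ell_1$ distance. ∎

The bound does not depend on the number of hidden variables or on their degrees. Their tables may be deterministic or singular, and may contain arbitrarily small entries.

The queries are essential if parity with noise is hard. A hidden chain that computes the parity of an unknown subset of uniform inputs, followed by a noisy output, is a binary network of treewidth two; compare [12].

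An *oblivious read-once branching program* of width $r$ reads its inputs once each, in a fixed order, and keeps one of $r$ states. Its transitions may be random and may differ from step to step.

**Corollary 5.2** *For fixed $r$, the acceptance probability of a width-$r$ oblivious read-once branching program with unknown variable order is learnable from queries in polynomial time, to average error $\epsilon$ under any samplable product distribution. In particular, deterministic programs of this kind are PAC learnable from membership queries under the uniform distribution.*

**Proof.** In any restriction, cut the remaining variables in the middle of the program's order. Summing over the state at that point shows that the rank is at most $r$. Theorem 3.1 applies. For a deterministic program, rounding the predictor gives classification error at most $2\epsilon$. ∎

## 6 Discussion and Conclusions

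We have shown that, for bounded treewidth and domain size, a learner that can experiment needs no further structural knowledge to learn a network's response to independent inputs in polynomial time. The algorithm never identifies a hidden variable. It only finds cuts across which the response has low rank, and these need not be cuts of the true graph.

The result has two main limitations. First, the exponent in our analysis grows at least exponentially with $r=q^{w+1}$, so the algorithm is not practical as it stands. We do not know whether the exponent can be made independent of $r$.

Second, independence is used both to exchange blocks between instances and to prove that most targets are tame. We have therefore not solved density estimation for arbitrarily dependent observed variables. Whether selective queries permit that in polynomial time, for an unknown bounded-treewidth network with hidden variables, is the natural next question.

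## References

[1] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75, 1987.

[2] D. Angluin, L. Hellerstein, and M. Karpinski. Learning read-once formulas with queries. *Journal of the ACM*, 40, 1993.

[3] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz, and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47, 2000.

[4] V. Bhargava, P. Dutta, S. Ghosh, and A. Tengse. The complexity of order-finding for ROABPs. Preprint, 2024.

[5] M. Bojańczyk, M. Pilipczuk, W. Przybyszewski, M. Sokołowski, and G. Stamoulis. Low rank MSO. Preprint, 2025.

[6] N. H. Bshouty, T. R. Hancock, and L. Hellerstein. Learning Boolean read-once formulas over generalized bases. *Journal of Computer and System Sciences*, 50, 1995.

[7] O. I. Cohen. Learning the topology of tree tensor networks with optimal copy complexity. arXiv:2611.38807, 2026.

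[8] R. Gavaldà and D. Guijarro. Learning ordered binary decision diagrams. In *Proc. ALT*, 1995.

[9] S. A. Goreinov and E. E. Tyrtyshnikov. The maximal-volume concept in approximation by low-rank matrices. *Contemporary Mathematics*, 280, 2001.

[10] S. M. Kakade, A. Krishnamurthy, G. Mahajan, and C. Zhang. Learning hidden Markov models using conditional samples. In *Proc. COLT*, 2023.

[11] A. Liu and A. Moitra. Model stealing for any low-rank language model. arXiv:2411.07536, 2024.

[12] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. In *Proc. STOC*, 2005.

[13] M. Narasimhan and J. Bilmes. PAC-learning bounded tree-width graphical models. In *Proc. UAI*, 2004.

[14] R. E. Schapire. Learning probabilistic read-once formulas on product distributions. *Machine Learning*, 14, 1994.

[15] S. Tong and D. Koller. Active learning for parameter estimation in Bayesian networks. In *Proc. NIPS*, 2000.
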